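# Descending on Value Functions: Slopes determine convex functions in Hilbert space, but not in ℓ_p

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function that is bounded below is determined, up to a constant, by its slope. Daniilidis, Salas and Tapia-García proposed replacing boundedness with knowledge of a single vector, the Crandall–Pazy direction. We prove that this works for all proper lower semi-continuous convex functions on a Hilbert space. More precisely, two functions with the same slope differ by a Lipschitz function whose constant is exactly the distance between their directions. The proof treats both functions as value functions of one regret minimization problem, and it also yields a stability theorem. For every $p\in(1,\infty)\setminus\{2\}$, we show that determination fails for Lipschitz convex functions on $\ell_p^3$. The same construction gives a Lipschitz convex function on $\ell_p^3$ whose gradient flow has a continuum of solutions from one initial point.

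## 1 Introduction

Let $\mathcal X$ be a real normed space, and let $\Gamma(\mathcal X)$ be the set of proper lower semi-continuous convex functions on it. Consider the eikonal equation

$$s_f(x):=\min\{\|\xi\|_*:\xi\in\partial f(x)\}=s(x)\qquad\forall x\in\mathcal X,\tag{1}$$

in which the *slope* $s$ is given, $f\in\Gamma(\mathcal X)$ is unknown, and $\min\emptyset=\infty$.

**Assumption 1.** *$\mathcal X$ is a Hilbert space, or $\mathbb R^d$ with a strictly convex norm that is differentiable away from $0$.*

The minimum in (1) is then attained at a unique subgradient $\partial^\circ f(x)$ whenever it is finite. The closure of the range of $\partial f$ is convex, and its element of least norm is the *Crandall–Pazy direction* $\pi_f$. It satisfies $\|\pi_f\|_*=\inf s_f$, and it vanishes when $f$ is bounded below.

Equation (1) can have many solutions. For $c\in[0,1]$, let $a_c$ be a primitive of $-\sqrt{c+e^{-t}}$. In the Euclidean plane, the convex functions $a_c(x_1)+a_{1-c}(x_2)$ all have the same slope. Their directions $-(\sqrt c,\sqrt{1-c})$ are different, which suggests the following question.

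**Question 1.** *Do $s_f$ and $\pi_f$ determine $f$ up to an additive constant?*

We approach it through optimal control. Let $\phi=\frac12\|\cdot\|^2$, and define the *regret* of a path $\boldsymbol y\in H^1(0,T;\mathcal X)$ as

$$\mathcal R_T(\boldsymbol y)=\int_0^T\tfrac12s(y_t)^2+\phi(\dot y_t)\,dt.\tag{2}$$

A *descent path* of a solution $f$ of (1) is a path $\boldsymbol x$ with $\mathcal R_T(\boldsymbol x)=f(x_0)-f(x_T)<\infty$ for every $T$. These are the curves of maximal slope, or gradient flows, of $f$. They are unique in Hilbert space, and for other norms we ask the following.

**Question 2.** *Does a convex function have at most one descent path from each point?*

Our starting point is the observation of Casgrain and Kratsios [8] that regret-optimal algorithms perform dual-preconditioned gradient descent on their value function. We use this correspondence in reverse. Every solution of (1) is a value function for the same regret (2). The descent paths of one solution can therefore be tested against competitors built from another.

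### Summary of Main Contributions

Section 2 sets up the correspondence between descent and regret-optimality. Section 3 derives a monotonicity property of optimal paths in Hilbert space, without any smoothness. Section 4 uses it to answer Question 1 positively in every Hilbert space, with an exact estimate (Theorem 6) and a stability result (Theorem 8). Section 5 answers both questions negatively in $\ell_p^3$ for every $p\in(1,\infty)\setminus\{2\}$ (Theorems 9 and 10).

### 1.1 Related Work

Boulmezaoud, Cieutat and Daniilidis [5] proved determination by the slope for $C^2$ convex functions that are bounded below. They used the second-order system associated with (2). Pérez-Aros, Salas and Vilches [16] removed smoothness, Thibault and Zagrodny [17] treated Banach spaces, and Daniilidis and Drusvyatskiy [10] gave quantitative estimates. These results all assume a lower bound on the function.

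The closest work is that of Daniilidis, Salas and Tapia-García [12]. They introduced $\pi_f$ as the missing datum and answered Question 1 for a large class of unbounded functions, leaving the general case open. In [11], the same authors related convergence of slopes to convergence of functions, in finite dimension and for limits bounded below.

Question 2 is left unresolved by the metric theory of Ambrosio, Gigli and Savaré [2], and Ohta and Sturm [15] showed that contraction fails for non-Euclidean norms. Uniqueness is known when a convex running cost makes the regret strictly convex, as in [8, 13]. The earlier examples of non-uniqueness that we know rely on a dissipation that is not smooth or not strictly convex, such as the $\ell_\infty$ norm [1, 9]. We know of no earlier resolution of either question, although we have not been able to check the most recent literature on them.

Two further ideas are borrowed. Describing gradient flows by the equality case of (3) below goes back to De Giorgi, see [2]. Our steering argument is a deterministic form of the couplings used to prove Harnack inequalities [3].

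### 1.2 Notation, Definitions and Conventions

Bold symbols denote paths, and $y_t$ is the position of $\boldsymbol y$ at time $t$. We write $\mathcal D=\{s<\infty\}$, and $\phi^*=\frac12\|\cdot\|_*^2$ for the conjugate of $\phi$. In Hilbert space, $\operatorname{prox}_f=(I+\partial f)^{-1}$. The published results that we use are stated in Appendix A, and all proofs are in Appendices B–E.

## 2 Existence and Time-Consistency

Fix a solution $f$ of (1). We first identify its descent paths.

**Lemma 1.** *If $\mathcal R_T(\boldsymbol y)<\infty$, then $f(y_t)$ is finite and absolutely continuous on $[0,T]$, and*

$$f(y_0)\le\mathcal R_T(\boldsymbol y)+f(y_T).\tag{3}$$

*Equality holds if and only if $\dot y_t=-\nabla\phi^*(\partial^\circ f(y_t))$ for almost every $t$.*

**Corollary 2.** *Time shifts of a descent path $\boldsymbol x$ are descent paths. For each $T$, $\boldsymbol x$ minimizes $\mathcal R_T$ among all paths from $x_0$ to $x_T$.*

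Inequality (3) is the Bellman inequality for (2). Its equality case is the continuous-time form of dual-preconditioned gradient descent [8, 14]. When $f$ is unbounded below, the total regret can be infinite, so $f$ cannot be recovered as the minimum of $\mathcal R_\infty$. The next lemma identifies what remains visible at infinite time.

**Lemma 3.** *Let $\mathcal X$ be a Hilbert space and $x_0\in\mathcal D$. Then $f$ has a unique descent path $\boldsymbol x$ from $x_0$, and $s(x_t)\downarrow\inf s$. Moreover, $\partial^\circ g(x_t)\to\pi_g$ for every solution $g$ of (1).*

## 3 Optimal Dynamics

**Assumption 2.** *In Sections 3 and 4, $\mathcal X$ is a Hilbert space.*

Let $f$ and $g$ solve (1), and let $\boldsymbol x$ be a descent path of $f$ with $x_0\in\mathcal D$. Define the *deviation*

$$u_t=\partial^\circ g(x_t)-\partial^\circ f(x_t).$$

Then $\boldsymbol x$ is a trajectory of the controlled system

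$$\dot y_t\in-\partial g(y_t)+w_t\tag{4}$$

with the bounded control $\boldsymbol w=\boldsymbol u$. Regret-optimality says that no cheaper control reaches the same point.

**Lemma 4.** *Let $\boldsymbol w\in L^2(0,T;\mathcal X)$, and let $\boldsymbol y\in H^1(0,T;\mathcal X)$ solve (4) with $y_0=x_0$ and $y_T=x_T$. Then $\int_0^T\|w_t\|^2dt\ge\int_0^T\|u_t\|^2dt$.*

The flow of $g$ does not amplify errors. Any effort withheld early can therefore be made up later, with no more effort in total. An optimal control gains nothing from such a postponement, and this gives our main tool.

**Theorem 5.** *The function $t\mapsto\|u_t\|$ agrees almost everywhere with a non-decreasing function.*

For $C^2$ functions this follows from the identity $\dot u_t=\nabla^2g(x_t)u_t$, which we do not claim as new. The control argument needs no Hessian, and it allows infinite dimension and domains with empty interior.

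## 4 Determination in Hilbert Space

Theorem 5 bounds the deviation at time zero by its limit, and Lemma 3 computes that limit.

**Theorem 6.** *Let $f,g\in\Gamma(\mathcal X)$ have the same slope. Then $\operatorname{dom}f=\operatorname{dom}g$, and*

$$\|\partial^\circ f(x)-\partial^\circ g(x)\|\le\|\pi_f-\pi_g\|\qquad\forall x\in\mathcal D.\tag{5}$$

*The function $f-g$ is Lipschitz on the common domain, and its best Lipschitz constant equals $\|\pi_f-\pi_g\|$.*

**Corollary 7.** *Two functions in $\Gamma(\mathcal X)$ differ by a constant if and only if they have the same slope and the same Crandall–Pazy direction. If $\inf s=0$, equation (1) has at most one solution up to constants.*

Thus $f\mapsto\pi_f$ embeds the solutions of (1), modulo constants, isometrically into the sphere of radius $\inf s$.

### 4.1 Convergence of Slopes

We say that $s_n\to s$ *boundedly* if, for all $R,\varepsilon>0$, the following holds for all large $n$, and also with $s_n$ and $s$ exchanged. Whenever $\|x\|\le R$ and $s(x)\le R$, there is $x'$ with $\|x'-x\|\le\varepsilon$ and $s_n(x')\le s(x)+\varepsilon$. This is Attouch–Wets convergence [4], which in finite dimension is ordinary epi-convergence.

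**Theorem 8.** *Let $f,f_n\in\Gamma(\mathcal X)$, and assume that $\pi_f=0$ or that $\pi_{f_n}\to\pi_f$. Then $s_{f_n}\to s_f$ boundedly if and only if $\operatorname{prox}_{f_n}\to\operatorname{prox}_f$ uniformly on bounded sets.*

In finite dimension, convergence of proximal maps is equivalent to epi-convergence up to additive constants. Theorem 8 therefore extends the slope criterion of [11] to infinite dimension and to limits that are unbounded below.

## 5 Non-Euclidean Norms

For functions bounded below, the slope determines the function in every Banach space [17]. Without that bound, the geometry matters.

**Theorem 9.** *Let $1<p<\infty$ with $p\neq2$. There are Lipschitz convex functions $f,g:\ell_p^3\to\mathbb R$ with $s_f=s_g$ and $\pi_f=\pi_g=0$ such that $f-g$ is not constant.*

**Theorem 10.** *Let $1<p<\infty$ with $p\neq2$. There is a Lipschitz convex function on $\ell_p^3$ with a continuum of distinct descent paths from the origin.*

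Both proofs choose the co-states first and construct the value function afterwards. As in [8], the co-state $P_k$ satisfies a backward recursion $P_k=P_{k+1}+n_k$, and the velocity is $\nabla\phi^*(P_k)$. Here $n_k$ is the normal of a hyperplane across which the value function changes its gradient. For $p\ne2$, the preconditioner reverses the orientation of certain triangles of co-states. Cycling around such a triangle amplifies perturbations.

**Remark 11.** The degeneracy of $\ell_p$ at the coordinate planes is not the cause. There is a norm on $\mathbb R^3$, with a $C^\infty$ unit sphere of positive curvature, for which Theorem 9 holds and Theorem 10 holds with $f\in\Gamma(\mathcal X)$ and $f(0)<\infty$.

| Space | $s_f$ and $\pi_f$ determine $f$ | Descent paths are unique |
|---|---|---|
| Hilbert | Yes (Cor. 7) | Yes [6] |
| $\ell_p^3$, $1<p<\infty$, $p\ne2$ | No (Thm. 9) | No (Thm. 10) |

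*Table 1: Answers to Questions 1 and 2.*

## 6 Discussion

An $L_p$ space of dimension at least three contains $\ell_p^3$ as the range of a norm-one projection. Composing our examples with that projection preserves slopes and descent paths. For these spaces, with $1<p<\infty$, each of our two questions therefore has a positive answer exactly when $p=2$.

We have not settled either question for two-dimensional norms. We also do not know whether the counterexamples extend to every non-Euclidean norm in dimension three.

## References

1. L. Ambrosio and N. Gigli. A user's guide to optimal transport. Lecture Notes in Math. 2062, Springer, 2013.
2. L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.
3. M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.
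4. H. Attouch and R. J.-B. Wets. Quantitative stability of variational systems I. *Trans. Amer. Math. Soc.*, 1991.
5. T. Z. Boulmezaoud, P. Cieutat and A. Daniilidis. Gradient flows, second-order gradient systems and convexity. *SIAM J. Optim.*, 2018.
6. H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
7. M. Brin and G. Stuck. *Introduction to Dynamical Systems*. Cambridge University Press, 2002.
8. P. Casgrain and A. Kratsios. Optimizing optimizers: regret-optimal gradient descent algorithms. arXiv:2101.00041, 2021.
9. P. Colli. On some doubly nonlinear evolution equations in Banach spaces. *Japan J. Indust. Appl. Math.*, 1992.
10. A. Daniilidis and D. Drusvyatskiy. The slope robustly determines convex functions. *Proc. Amer. Math. Soc.*, 2023.
11. A. Daniilidis, D. Salas and S. Tapia-García. A slope generalization of Attouch theorem. *Math. Program.*, 2024.
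12. A. Daniilidis, D. Salas and S. Tapia-García. Determination of (unbounded) convex functions via Crandall–Pazy directions. Preprint, 2025.
13. N. Gigli. On the heat flow on metric measure spaces: existence, uniqueness and stability. *Calc. Var. PDE*, 2010.
14. C. J. Maddison, D. Paulin, Y. W. Teh and A. Doucet. Dual space preconditioning for gradient descent. *SIAM J. Optim.*, 2021.
15. S. Ohta and K.-T. Sturm. Non-contraction of heat flow on Minkowski spaces. *Arch. Ration. Mech. Anal.*, 2012.
16. P. Pérez-Aros, D. Salas and E. Vilches. Determination of convex functions via subgradients of minimal norm. *Math. Program.*, 2021.
17. L. Thibault and D. Zagrodny. Determining functions by slopes. *Commun. Contemp. Math.*, 2023.

## Appendix A. Auxiliary Results

In Facts A–D, $\mathcal X$ is a Hilbert space and $g\in\Gamma(\mathcal X)$. Fact A also applies to any norm on $\mathbb R^d$, by equivalence of norms.

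**Fact A** [6, Lemma 3.3]. Let $\boldsymbol y\in H^1(0,T;\mathcal X)$ and $\boldsymbol\xi\in L^2(0,T;\mathcal X)$, with $\xi_t\in\partial g(y_t)$ a.e. Then $g(y_t)$ is absolutely continuous on $[0,T]$, with derivative $\langle\xi_t,\dot y_t\rangle$.

**Fact B** [6, Lemma 3.1 and Theorem 3.6]. For $y_0\in\operatorname{dom}g$ and $\boldsymbol w\in L^2(0,T;\mathcal X)$, system (4) has a unique solution in $H^1(0,T;\mathcal X)$. Solutions from the same point satisfy $\|y_t-y'_t\|\le\int_0^t\|w_r-w'_r\|\,dr$.

**Fact C** [6, Theorem 3.1]. If $\boldsymbol w=0$ and $s_g(y_0)<\infty$, then $s_g(y_t)$ is non-increasing and $\dot y_t=-\partial^\circ g(y_t)$ a.e.

**Fact D** [6, Chapter II]. The map $\operatorname{prox}_g$ is everywhere defined and non-expansive. The graph of $\partial g$ is sequentially closed under strong convergence of points and weak convergence of subgradients. As $\lambda\downarrow0$, the points $x_\lambda=\operatorname{prox}_{\lambda g}(x)$ satisfy:

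- $x_\lambda\to x$ and $g(x_\lambda)\to g(x)$, if $g(x)<\infty$;
- $(x-x_\lambda)/\lambda\to\partial^\circ g(x)$, if $s_g(x)<\infty$.

Finally, a cyclically monotone operator $A$ with $I+A$ onto is the subdifferential of a function in $\Gamma(\mathcal X)$.

**Fact E** (unstable manifold theorem [7, Chapter 5]). Let $F$ be a smooth local diffeomorphism of a surface, with a fixed point $P$ at which the eigenvalues satisfy $\Lambda>1>\Lambda'>0$. Every neighbourhood of $P$ contains a sequence $(R_j)_{j\ge0}$ with $R_0\ne P$ and $F(R_{j+1})=R_j$.

## Appendix B. Proofs for Section 2

### B.1 Proof of Lemma 1 and Corollary 2

Since the regret is finite, $\xi_t=\partial^\circ f(y_t)$ is defined a.e. In Hilbert space it is measurable as a pointwise limit of continuous functions, by Fact D. In finite dimension it is measurable because $s_f$ is lower semi-continuous, so that $\partial^\circ f$ has a Borel graph. Hence $\boldsymbol\xi\in L^2$, and Fact A gives

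$$\mathcal R_T(\boldsymbol y)+f(y_T)-f(y_0)=\int_0^T\phi(\dot y_t)+\phi^*(\xi_t)+\langle\xi_t,\dot y_t\rangle\,dt.$$

By the Fenchel–Young inequality, the integrand is non-negative and vanishes exactly when $\dot y_t=-\nabla\phi^*(\xi_t)$. This proves the lemma.

The equality condition is invariant under time shifts. Also, (3) gives $\mathcal R_T(\boldsymbol y)\ge f(x_0)-f(x_T)=\mathcal R_T(\boldsymbol x)$ for every path $\boldsymbol y$ from $x_0$ to $x_T$. ∎

### B.2 Proof of Lemma 3

Existence, uniqueness and monotonicity of $s(x_t)$ follow from Lemma 1 and Facts B and C. Let $s_\infty=\lim s(x_t)$, and let $L_t=\int_0^ts(x_r)\,dr$ be the length of the path. For every $z\in\mathcal D$,

$$f(z)-s(z)\big(\|x_0-z\|+L_t\big)\le f(x_t)\le f(x_0)-s_\infty L_t.$$

If $s_\infty>0$, then $L_t\to\infty$, so $s_\infty\le s(z)$. In all cases $s_\infty=\inf s=\|\pi_g\|$.

Since $\pi_g$ is the projection of $0$ onto a closed convex set containing the range of $\partial g$,

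$$\langle\xi,\pi_g\rangle\ge\|\pi_g\|^2\qquad\text{for every subgradient }\xi\text{ of }g.\tag{6}$$

Therefore $\|\partial^\circ g(x_t)-\pi_g\|^2\le s(x_t)^2-\|\pi_g\|^2\to0$. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Lemma 4

Put $\xi_t=w_t-\dot y_t\in\partial g(y_t)$. Then $s(y_t)\le\|\xi_t\|$, so Fact A gives

$$\mathcal R_T(\boldsymbol y)\le\int_0^T\tfrac12\|w_t\|^2-\langle\xi_t,\dot y_t\rangle\,dt=\tfrac12\int_0^T\|w_t\|^2dt+g(x_0)-g(x_T).$$

For the pair $(\boldsymbol x,\boldsymbol u)$ we have $\xi_t=\partial^\circ g(x_t)$, so the inequality is an equality. Since $\mathcal R_T(\boldsymbol x)\le\mathcal R_T(\boldsymbol y)$ by Corollary 2, the claim follows. ∎

### C.2 Proof of Theorem 5

Fix $0\le t_1<t_2\le t_3<T$ and $\varepsilon\in(0,1)$. Write $I=[t_1,t_2]$, $I'=[t_3,T]$ and $\eta=\varepsilon\int_I\|u_t\|dt$. We construct a competitor $\boldsymbol y$ starting from $x_0$.

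On $[0,t_3]$, use the control $w_t=(1-\varepsilon\mathbf 1_I(t))u_t$. Then $y_{t_3}\in\operatorname{dom}g$ and $\|y_{t_3}-x_{t_3}\|\le\eta$, by Facts A and B. On $[t_3,T)$, use the feedback

$$w_t=u_t+\frac{x_t-y_t}{T-t}.$$

This closed-loop system has a unique solution on $[t_3,T']$ for each $T'<T$. Indeed, consider the map sending a continuous path $\boldsymbol z$ to the solution of (4) with control $u_t+(x_t-z_t)/(T-t)$. By the integral estimate in Fact B, some iterate of this map is a contraction in the uniform norm.

Monotonicity of $\partial g$ gives

$$\frac12\frac{d}{dt}\|y_t-x_t\|^2\le\langle w_t-u_t,y_t-x_t\rangle=-\frac{\|y_t-x_t\|^2}{T-t}.$$

Hence $\|y_t-x_t\|\le\eta(T-t)/|I'|$ and $\|w_t-u_t\|\le\eta/|I'|$ on $[t_3,T)$. In particular $\boldsymbol w\in L^2(0,T;\mathcal X)$. By Fact B, $\boldsymbol y$ extends to an $H^1$ solution on $[0,T]$, and $y_T=x_T$.

Lemma 4 now yields

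$$0\le\int_0^T\|w_t\|^2-\|u_t\|^2dt\le-(2\varepsilon-\varepsilon^2)\int_I\|u_t\|^2dt+\frac{2\eta}{|I'|}\int_{I'}\|u_t\|dt+\frac{\eta^2}{|I'|}.$$

Dividing by $2\varepsilon$ and letting $\varepsilon\to0$, we obtain

$$\int_I\|u_t\|^2dt\le\Big(\int_I\|u_t\|dt\Big)\frac1{|I'|}\int_{I'}\|u_t\|dt.$$

By the Cauchy–Schwarz inequality, the average of $\|u_t\|$ over $I$ is at most its average over $I'$. Lebesgue's differentiation theorem completes the proof. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Theorem 6 and Corollary 7

Write $\omega=\|\pi_f-\pi_g\|$, and let $h=f-g$ on $\mathcal D$.

**Proof of (5).** Let $\boldsymbol x$ be the descent path of $f$ from $x_0\in\mathcal D$. Lemma 3 gives $\|u_t\|\to\omega$, so Theorem 5 gives $\|u_t\|\le\omega$ a.e. Choose $t_n\downarrow0$ at which this bound holds.

The vectors $\partial^\circ g(x_{t_n})$ have norm at most $s(x_0)$, and their weak cluster points lie in $\partial g(x_0)$. They therefore converge weakly to $\partial^\circ g(x_0)$. The same holds for $f$. Weak lower semi-continuity of the norm gives $\|u_0\|\le\omega$.

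**Lipschitz bound on $\mathcal D$.** Let $x,z\in\mathcal D$ and $\lambda>0$. Set $x'=x+\lambda\partial^\circ g(x)$ and $z'=z+\lambda\partial^\circ g(z)$. The path

$$y_t=\operatorname{prox}_{\lambda g}\big((1-t)x'+tz'\big),\qquad t\in[0,1],$$

joins $x$ to $z$ with speed at most $\|x'-z'\|$. The slope is bounded along it, because $((1-t)x'+tz'-y_t)/\lambda\in\partial g(y_t)$. Fact A and (5) give $|h(x)-h(z)|\le\omega\|x'-z'\|$. Letting $\lambda\to0$ shows that $h$ is $\omega$-Lipschitz.

**Domains.** Extend $h$ continuously to $\overline{\mathcal D}$, which contains both domains by Fact D. For $x\in\operatorname{dom}f$, put $x_\lambda=\operatorname{prox}_{\lambda f}(x)\in\mathcal D$. Then

$$g(x)\le\liminf_{\lambda\downarrow0}g(x_\lambda)=f(x)-h(x).$$

Exchanging $f$ and $g$ shows that the domains agree and that $f-g=h$ on them.

**Exactness.** Suppose that $\omega>0$. Let $\boldsymbol x$ and $\boldsymbol z$ be the descent paths of $f$ and $g$ from one point of $\mathcal D$. Since the slopes agree, Fact A gives

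$$\frac{d}{dt}h(x_t)=-\tfrac12\|\partial^\circ f(x_t)-\partial^\circ g(x_t)\|^2,\qquad\frac{d}{dt}h(z_t)=\tfrac12\|\partial^\circ f(z_t)-\partial^\circ g(z_t)\|^2.$$

By Lemma 3, $h(z_t)-h(x_t)=\omega^2t+o(t)$ and $z_t-x_t=(\pi_f-\pi_g)t+o(t)$. The Lipschitz constant is thus at least $\omega$.

Corollary 7 is the case $\omega=0$, its converse direction being immediate. ∎

### D.2 Proof of Theorem 8

Suppose that the proximal maps converge uniformly on bounded sets. If $\|x\|,s_f(x)\le R$, put $z=x+\partial^\circ f(x)$ and $x'=\operatorname{prox}_{f_n}(z)$. For large $n$, uniformly in $x$, we have $\|x'-x\|\le\varepsilon$ and $s_{f_n}(x')\le\|z-x'\|\le s_f(x)+\varepsilon$. The same argument applies with $f$ and $f_n$ exchanged.

Conversely, suppose that the slopes converge boundedly but the proximal maps do not. After passing to a subsequence, there is a bounded sequence $(z_n)$ with

$$\|\operatorname{prox}_{f_n}(z_n)-\operatorname{prox}_f(z_n)\|\ge\varepsilon>0.\tag{7}$$

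Let $\widehat{\mathcal X}$ be the ultrapower of $\mathcal X$ along a free ultrafilter. It is the Hilbert space of classes $[x_n]$ of bounded sequences, with the limiting inner product, and it contains $\mathcal X$ as the constant sequences. Define

$$A=\{([x_n],[\xi_n]):\ \xi_n\in\partial f_n(x_n),\ \text{both sequences bounded}\}.$$

This operator is cyclically monotone. It is non-empty by convergence of the slopes, so the non-expansive maps $\operatorname{prox}_{f_n}$ are uniformly bounded on bounded sets. Hence $I+A$ is onto, and $A=\partial F$ for some $F\in\Gamma(\widehat{\mathcal X})$ by Fact D. The constant sequence $f$ defines a function $G$ in the same way.

Take $([x_n],[\xi_n])\in\partial G$ with $\xi_n\in\partial f(x_n)$. Bounded convergence gives $x'_n$ with $\|x'_n-x_n\|\to0$ and $s_{f_n}(x'_n)\le\|\xi_n\|+o(1)$. Thus $s_F\le s_G$, and symmetrically $s_G\le s_F$. It follows that $\|\pi_F\|=\|\pi_G\|=\|\pi_f\|$.

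If $\pi_f=0$, both directions vanish. If $\pi_{f_n}\to\pi_f$, then passing to the limit in (6) gives $\langle\pi_F,\pi_f\rangle\ge\|\pi_f\|^2$. This forces $\pi_F=\pi_f$, and likewise $\pi_G=\pi_f$. In either case, Corollary 7 gives $\operatorname{prox}_F=\operatorname{prox}_G$. Evaluating at $[z_n]$ contradicts (7). ∎

## Appendix E. Proofs for Section 5

Let $q=p/(p-1)$ and $N=\|\cdot\|_q$. For $P\ne0$, let $v(P)=\nabla N(P)$. This is the unit vector of $\ell_p^3$ with $\langle P,v(P)\rangle=N(P)$.

We compute slopes as follows. If $-P\in\partial f(x)$ and $f$ decreases from $x$ at rate $N(P)$ in the direction $v(P)$, then $s_f(x)=N(P)$.

### E.1 An Expanding Cycle of Co-states

**The triangle.** Since $q\ne2$, the power mean $\big((1+3^{q-1})/2\big)^{1/(q-1)}$ differs from $2$. Fix $m$ strictly between these two numbers. Let

$$W_0=(1,3),\qquad W_1=(m,m),\qquad W_2=(3,1),$$

and extend this sequence with period three. Let $Y_k$ be obtained by raising both coordinates of $W_k$ to the power $q-1$. Put $\bar d_k=W_k-W_{k+1}$ and $\bar e_k=Y_k-Y_{k+1}$. The determinants

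$$\det(\bar d_0,\bar d_1)=4(2-m),\qquad\det(\bar e_0,\bar e_1)=(3^{q-1}-1)(1+3^{q-1}-2m^{q-1})$$

have opposite signs. Each triple of differences sums to zero, so the matrix $S=\sum_{k=0}^2\bar d_k\bar e_k^{\top}$ satisfies

$$\det S=3\det(\bar d_0,\bar d_1)\det(\bar e_0,\bar e_1)<0.$$

For large $\tau$, define

$$\bar M_k=I-\frac{\bar d_k\bar e_k^{\top}}{\tau+\langle\bar d_k,Y_k\rangle},\qquad\bar M=\bar M_0\bar M_1\bar M_2=I-\tau^{-1}S+O(\tau^{-2}).$$

The eigenvalues of $S$ are real and of opposite signs. We can therefore fix $\tau$ so large that $\bar M$ has eigenvalues $\Lambda>1>\Lambda'>0$ and

$$\tau>1+\max_{j,k}|\langle\bar d_j,Y_k\rangle|+\max_k\langle W_k,Y_k\rangle.\tag{8}$$

**The co-states.** Let $a>0$ and $\sigma\ge1$. The index $k$ ranges over $\mathbb Z$ if $\sigma=1$, and over $k\le0$ if $\sigma>1$. Define

$$a_k=a\sigma^k,\qquad b_0=1,\qquad b_k=(1+\tau a_k^q)b_{k+1},\qquad P_k=b_k(1,a_kW_k).$$

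The vector $v_k:=v(P_k)$ is a positive multiple of $\tilde v_k=(1,a_k^{q-1}Y_k)$. Set

$$d_k=(1+\tau a_k^q)W_k-\sigma W_{k+1},\qquad e_k=Y_k-\sigma^{q-1}Y_{k+1}.$$

Direct substitution gives

$$n_k:=P_k-P_{k+1}=b_{k+1}(\tau a_k^q,\ a_kd_k),\qquad\tilde v_k-\tilde v_{k+1}=(0,\ a_k^{q-1}e_k).\tag{9}$$

Finally, let

$$M_k=I-\frac{d_ke_k^{\top}}{\tau+\langle d_k,Y_k\rangle}.$$

As $a\to0$ and $\sigma\to1$, we have $d_k\to\bar d_k$, $e_k\to\bar e_k$ and $M_k\to\bar M_k$, uniformly in $k$.

### E.2 Proof of Theorem 9

Take $\sigma=1$ and $a$ small. Then $P_{k+3}=P_k/\rho$, where $\rho=(1+\tau a^q)^3>1$. By (8) and (9),

$$\langle n_j,\tilde v_k\rangle=b_{j+1}a^q\big(\tau+\langle d_j,Y_k\rangle\big)>0\qquad\forall j,k.\tag{10}$$

By periodicity, there is $\eta\in(0,1)$ with $\langle n_j,v_k\rangle>\eta N(n_j)$ for all $j,k$. The closed convex cone

$$\mathcal C=\{x:\langle n_j,x\rangle\ge\eta N(n_j)\|x\|\ \ \forall j\}$$

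therefore contains every $v_k$ in its interior.

**Step 1: a second sequence of co-states.** Let $\Sigma_k$ be the sphere $\{N=N(P_k)\}$. It is smooth near $P_k$, because $P_k$ has positive coordinates. By (10) and the implicit function theorem, moving along $n_k$ defines a local diffeomorphism

$$\Pi_k:\Sigma_{k+1}\to\Sigma_k,\qquad\Pi_k(Q)=Q+\lambda(Q)n_k,\qquad\lambda(P_{k+1})=1.$$

Its derivative at $P_{k+1}$ is $\zeta\mapsto\zeta-n_k\langle\zeta,\tilde v_k\rangle/\langle n_k,\tilde v_k\rangle$. Parametrize the tangent plane of $\Sigma_k$ at $P_k$ by $z\mapsto(-a^q\langle z,Y_k\rangle,az)$. By (9), the derivative has matrix $M_k$ in these coordinates.

The map $Q\mapsto\Pi_0\Pi_1\Pi_2(Q/\rho)$ fixes $P_0\in\Sigma_0$. Its derivative $M_0M_1M_2/\rho$ tends to $\bar M$ as $a\to0$. For small $a$, Fact E thus gives a backward orbit $(R_j)$ with $R_0\ne P_0$, as close to $P_0$ as we wish. Put

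$$Q_{3j}=\rho^{-j}R_j,\qquad Q_{3j+1}=\rho^{-j}\Pi_1\Pi_2(R_{j+1}/\rho),\qquad Q_{3j+2}=\rho^{-j}\Pi_2(R_{j+1}/\rho).$$

If the orbit is close enough to $P_0$, then for all $k\ge0$,

$$N(Q_k)=N(P_k),\qquad v(Q_k)\in\mathcal C,\qquad Q_k-Q_{k+1}=\lambda_kn_k\ \text{ with }\lambda_k\in[\tfrac12,2].$$

Both sequences tend to zero, so $P_k=\sum_{j\ge k}n_j$ and $Q_k=\sum_{j\ge k}\lambda_jn_j$.

**Step 2: the functions.** Let $c_j=N(n_j)(2/\eta)^j$, and define

$$f_0(x)=-\sum_{j\ge0}\min\{\langle n_j,x\rangle,c_j\},\qquad g_0(x)=-\sum_{j\ge0}\lambda_j\min\{\langle n_j,x\rangle,c_j\}.$$

Both functions are convex, with Lipschitz constants smaller than $L:=3\sum_{j\ge0}N(n_j)<\infty$. Let

$$f(x)=\min_{y\in\mathcal C}\{f_0(y)+L\|x-y\|\},\qquad g(x)=\min_{y\in\mathcal C}\{g_0(y)+L\|x-y\|\}.$$

The minima exist by coercivity. The functions $f,g$ are convex and $L$-Lipschitz. They dominate $f_0,g_0$ respectively, and agree with them on $\mathcal C$.

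**Step 3: the slopes.** If $x\notin\mathcal C$, moving towards the minimizing $y$ decreases $f$ at rate $L$. The same holds for $g$, so $s_f(x)=s_g(x)=L$.

Now let $x\in\mathcal C$. If $\langle n_{j+1},x\rangle\ge c_{j+1}$, then $\|x\|\ge(2/\eta)^{j+1}$, and so $\langle n_j,x\rangle\ge2c_j$. Also, on any bounded set, $\langle n_j,\cdot\rangle<c_j$ for all large $j$. There is thus an index $k=k(x)$ such that $\langle n_j,x\rangle\ge c_j$ exactly when $j<k$.

It follows that $-P_k\in\partial f_0(x)\subseteq\partial f(x)$. The ray $x+tv_k$ stays in $\mathcal C$. For small $t>0$, the terms with $j<k$ remain constant and those with $j\ge k$ remain linear. Hence $f(x+tv_k)=f(x)-tN(P_k)$, and $s_f(x)=N(P_k)$. The same argument in the direction $v(Q_k)$ gives $s_g(x)=N(Q_k)$. Therefore $s_f=s_g$ everywhere.

As $\|x\|\to\infty$ in $\mathcal C$, we have $k(x)\to\infty$. Thus $\inf s_f=0$ and $\pi_f=\pi_g=0$. Finally, $f-g=\langle Q_0-P_0,\cdot\rangle$ on $\mathcal C\cap\{\|x\|<1\}$. This set has non-empty interior, so $f-g$ is not constant. ∎

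### E.3 Proof of Theorem 10

Fix $\gamma>1$ with $\gamma^3<\Lambda$. We take $a$ small and $\sigma>1$ close to $1$, so that in particular $\kappa:=\gamma/\sigma^{q-1}>1$. The co-states $(P_k)_{k\le0}$ are bounded, since $\sum_{k\le0}a_k^q<\infty$.

**Step 1: ordering of the co-states.** For $j<k$, positivity of the coordinates and (8) give

$$\langle P_j,\tilde v_k\rangle\ge b_j\ge b_k(1+\tau\sigma^{-q}a_k^q)\ge b_k\big(1+a_k^q\langle W_k,Y_k\rangle\big)=\langle P_k,\tilde v_k\rangle.$$

Thus $N(P_j)\ge\langle P_j,v_k\rangle\ge N(P_k)$, and the norms are non-increasing. Consequently,

$$\langle P_j,v_k\rangle\ge N(P_k)\ \text{ if }j<k,\qquad\langle P_j,v_k\rangle\le N(P_k)\ \text{ if }j>k.\tag{11}$$

**Step 2: a perturbation that vanishes in the past.** In an eigenbasis of $\bar M^\top$, write $z=(z',z'')$, where $z'$ is the expanding coordinate, and use the maximum norm. Every matrix close enough to $\bar M^\top$ preserves the cone $\{|z''|\le|z'|\}$ and expands its vectors by at least $\gamma^3$. We may assume this for all the matrices $(M_{3j}M_{3j+1}M_{3j+2})^\top$ with $j<0$.

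Start the recursion $z_{k+1}=M_k^\top z_k$ at a non-zero vector of this cone at index $-3J$, and normalize so that $|z_0|=1$. Letting $J\to\infty$ along a diagonal subsequence gives a solution for all $k\le0$ with $z_0\ne0$ and $|z_k|=O(\gamma^k)$.

For $k<0$, put

$$\alpha_k=-\frac{a_k^{1-q}\langle d_k,z_k\rangle}{\tau+\langle d_k,Y_k\rangle},\qquad\delta_{k+1}=(0,z_k)+\alpha_k\tilde v_k.$$

By (9), $\langle n_k,\delta_{k+1}\rangle=0$ and $\delta_{k+1}=(0,z_{k+1})+\alpha_k\tilde v_{k+1}$. Hence $\delta_{k+1}-\delta_k=\mu_kv_k$ for some scalars $\mu_k$. There is a constant $C>0$ with $\|\delta_k\|,|\mu_k|\le C\kappa^k$. Since $z_0\ne0$, the vector $\delta_0$ is not a multiple of $v_0$.

**Step 3: the paths.** For $\theta\in[-1,1]$ and $k\le0$, define the vertices

$$X_k^\theta=\sum_{j<k}(2C\kappa^j+\theta\mu_j)v_j=X_k^0+\theta\delta_k.$$

Segment $k<0$ joins $X_k^\theta$ to $X_{k+1}^\theta$, in the direction $v_k$. Segment $0$ is the ray from $X_0^\theta$ in the direction $v_0$.

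Traverse segment $k$ with speed $N(P_k)\ge1$. The durations of the segments with $k<0$ are summable, so this defines a Lipschitz path $\boldsymbol x^\theta$ with $x_0^\theta=0$. Different values of $\theta$ give final rays on different lines, so the paths are distinct.

**Step 4: the function.** Define affine functions $A_k(x)=\beta_k-\langle P_k,x\rangle$ by $\beta_0=0$ and $\beta_k-\beta_{k+1}=\langle n_k,X_{k+1}^0\rangle$. Let $f=\sup_{k\le0}A_k$, which does not depend on $\theta$.

Since $\langle n_k,\delta_{k+1}\rangle=0$, the functions $A_k$ and $A_{k+1}$ agree at $X_{k+1}^\theta$ for every $\theta$. The function $F(t)$ that equals $A_k(x_t^\theta)$ on segment $k$ is therefore continuous for $t>0$. On segment $k$,

$$\frac{d}{dt}\big(A_j(x_t^\theta)-F(t)\big)=N(P_k)\big(N(P_k)-\langle P_j,v_k\rangle\big).$$

By (11), this difference is non-decreasing before segment $j$ and non-increasing after it. It vanishes on segment $j$, so it is never positive. Hence $f(x_t^\theta)=F(t)$.

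In particular $f$ is finite at some point. Since the $P_k$ are bounded, $f$ is finite everywhere, Lipschitz and convex. In the interior of segment $k$ we have $-P_k\in\partial f(x_t^\theta)$, and $f$ decreases at rate $N(P_k)$ in the direction $v_k$. Therefore

$$s_f(x_t^\theta)=\|\dot x_t^\theta\|=N(P_k),\qquad F'(t)=-N(P_k)^2.$$

Integrating gives $\mathcal R_T(\boldsymbol x^\theta)=f(0)-f(x_T^\theta)$ for every $T$. Each $\boldsymbol x^\theta$ is thus a descent path from the origin. ∎

### E.4 Proof of Remark 11

Take $\sigma=1$, with $a$ small enough for the preceding arguments and for $\rho^{1/3}<\gamma$. The co-states lie on three rays that avoid the coordinate planes.

Choose an even $C^\infty$ function $\psi$ with $\psi''>0$ and $\psi(t)=|t|^q$ for $|t|\ge\varepsilon$. Replace $N$ with the norm whose unit ball is $\{P:\sum_i\psi(P^{(i)})\le1\}$. This norm and its dual have $C^\infty$ unit spheres of positive curvature. For small $\varepsilon$, the new norm agrees with $N$ near the three rays, so Section E.2 applies unchanged.

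In Section E.3, boundedness of the co-states was used only for Lipschitz continuity and for the integration at $t=0$. We now have $N(P_k)=O(\rho^{-k/3})$ and $\kappa=\gamma$, so $\sum_{k<0}\kappa^kN(P_k)<\infty$. The paths therefore belong to $H^1$ on bounded intervals and have finite regret, and $F(0+)$ is finite.

The inequalities $A_j(x_t^\theta)\le F(t)$ give $f(0)\le F(0+)$. Conversely, as $k\to-\infty$,

$$A_k(0)=A_k(X_k^\theta)+\langle P_k,X_k^\theta\rangle\to F(0+).$$

Hence $f\in\Gamma(\mathcal X)$ and $f(0)=F(0+)$, and the final integration in Section E.3 remains valid. ∎
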